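# Matrix-Vector Lower Bounds for Computing Nash Equilibria of Sequential Games

Claude

*Autonomous unpublished manuscript*

Smoothing algorithms for two-person zero-sum sequential games use the payoff matrix only through matrix-vector products. We prove lower bounds for every algorithm, deterministic or randomized, that has this form of access to real payoffs in $[-1,1]$. On uniform treeplexes with $r$ rounds, $k$ signals per round, and sufficiently many actions, $k^r-1$ products are needed even at constant accuracy. Constant accuracy can also require a number of products polynomial in the size of the game tree, whereas a logarithmic number suffices for matrix games. More generally, let $M$ bound the $\ell_1$-norm of a strategy. For every fixed $\gamma\in(0,1)$, all large $M$, and all $\epsilon\le0.9$, we construct games of size polynomial in $M/\epsilon$ that require $(M\epsilon^{-2/3})^{1-\gamma}$ products. This is nearly tight, because $M\epsilon^{-2/3}$ products suffice up to logarithmic factors.

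**1. Introduction.** In the sequence form (von Stengel [14]), a two-person zero-sum game with perfect recall is the saddle-point problem

$$\min_{x\in\mathscr X}\max_{y\in\mathscr Y}\ \langle y,Ax\rangle ,\tag{1}$$

where the strategy sets $\mathscr X,\mathscr Y$ are polytopes called *treeplexes*. A pair $(x,y)\in\mathscr X\times\mathscr Y$ is an *$\epsilon$-equilibrium* if

$$\max_{v\in\mathscr Y}\langle v,Ax\rangle-\min_{u\in\mathscr X}\langle y,Au\rangle\le\epsilon .\tag{2}$$

Throughout, payoffs lie in $[-1,1]$ and $N$ is the number of leaves of the game tree. Each information set has at most $q$ actions, where $q\ge 2$, and $M\ge1$ is the largest $\ell_1$-norm of a point of $\mathscr X$ or $\mathscr Y$.

Hoda et al. [7] constructed prox-functions for treeplexes and used them to reach (2) in $O(1/\epsilon)$ iterations. Their algorithm needs only products $Ax$ and $A^{\mathrm T}y$, which allows $A$ to be stored implicitly [7, §6.5]. However, the constant in their bound is large. For *uniform treeplexes* it is exponential in the number of rounds [7, Theorem 4.3]. Later work reduced the constant (Kroer et al. [10]; Farina et al. [3, 4]; Fan et al. [2]), and the resulting bound is $O(M\ln q/\epsilon)$. This is still exponential, since $M\approx k^r$ for $r$ rounds with $k$ signals per round.

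Is the factor $M$ necessary? Fan et al. [2] show, through a regret bound, that it cannot be removed by choosing a better prox-function. Their argument does not constrain other ways of using the products. The lower bounds we know for arbitrary algorithms come from matrix games, where $M=1$. They give $\epsilon^{-2/3}$ up to logarithmic factors (Kornowski and Shamir [9] for deterministic algorithms; Wu and Fang [15] for randomized ones), which Karmarkar et al. [8] attain. At constant accuracy they give only $\Omega(\ln N)$, for deterministic algorithms (Tsuchiya [13]).

We show that linear dependence on $M$ is necessary, and that it essentially multiplies the dependence on $\epsilon$. Our games can be taken to have polynomial size. In particular, the lower bound at constant accuracy rises from $\Omega(\ln N)$ to $N^{\Omega(1)}$, and it holds for randomized algorithms. The bounds cover the excessive gap technique with any prox-function and with the heuristics of [7]. They also cover counterfactual regret minimization with full traversals, and interior-point methods that solve their linear systems using only products with $A$.

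The construction draws on three known ideas. A referee can settle a dispute about a long computation by searching for a point of disagreement (Feige and Kilian [5]). Following pointers takes many rounds (Nisan and Wigderson [11]). Gaussian noise limits what a product reveals about a planted matrix (Simchowitz et al. [12]). The main difficulty is that polynomial size restricts our pointers to constant length, so an algorithm can guess some of them. We show that it cannot guess enough of them at once.

Section 2 defines the model and states the results. Section 3 proves a lower bound for following pointers hidden in a noisy matrix. Section 4 embeds that problem in a game on uniform treeplexes, and §5 adds the dependence on $\epsilon$. Section 6 supplies the upper bound, and §7 discusses the scope of the results.

**2. Matrix-vector algorithms.** A *game form* consists of a game tree, its information sets, and its chance probabilities. An algorithm knows the game form but not the payoffs. A *product* returns the exact value of $Ax$ or $A^{\mathrm T}y$ for any real vector of the algorithm's choice. A *batch* is a collection of products whose vectors are all chosen before any of them is answered. All other computation is free. An algorithm may be randomized, and must find an $\epsilon$-equilibrium with probability at least $2/3$ for every assignment of real payoffs in $[-1,1]$.

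Some continuity of the payoffs is essential, since one exact product identifies a matrix with entries in a known countable set (Hadiji et al. [6]). We count products in the worst case, and stop an algorithm that exceeds its budget on an inadmissible input. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal Q(q,k,r)$ be the strategy set of a player who, $r$ times in succession, receives one of $k$ signals and then takes one of $q$ actions. In the notation of [7, Definition 4.1], this is the uniform treeplex $\mathcal Q(\Delta_q,\{1,\dots,q\},k,r)$. It has $M=k+\dots+k^r\le2k^r$.

THEOREM 2.1. *Let $k\ge2$, $r\ge1$, $\ell\ge1$ be integers, and let $q=2^{(k-1)\ell}$. There is a game form with $\mathscr X=\mathscr Y=\mathcal Q(q,k,r)$ and $N\le2(kq)^{2r}$ with the following property. Suppose an algorithm finds a $0.9$-equilibrium using at most $k^{10r}$ products, arranged in $R$ batches.*

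(i) *If $\ell\ge Cr\ln(kr)$, then $R\ge k^r-1$.*

(ii) *For each $\gamma\in(0,1)$ there is $\ell_0(k,\gamma)$, independent of $r$, such that $\ell\ge\ell_0(k,\gamma)$ implies $R\ge(k-\gamma)^r-1$.*

A single product is a batch, so both bounds also apply to the total number of products of any algorithm. Part (i) matches the upper bound $O(k^r\ln q)$ up to the factor $\ln q$, which can be taken to be $O(kr\ln(kr))$. Part (ii), with $k=2$ and $\gamma=1/2$, gives a lower bound of $N^{\Omega(1)}$ with a constant number of actions per move.

THEOREM 2.2. *For each $\gamma\in(0,1)$ there is $C_\gamma$ such that the following holds for all $M_0\ge C_\gamma$ and $0<\epsilon\le0.9$. There is a game form with $M\le M_0$ and $N\le(M_0/\epsilon)^{C_\gamma}$ on which finding an $\epsilon$-equilibrium requires at least $(M_0\,\epsilon^{-2/3})^{1-\gamma}$ products.*

These two theorems are our contribution. The next statement shows that Theorem 2.2 is nearly tight.

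THEOREM 2.3. *Let $H=2M\ln q$ and $0<\epsilon\le1$. On every game form, a deterministic algorithm finds an $\epsilon$-equilibrium with $O(H\epsilon^{-2/3}\ln^2(H/\epsilon))$ products.*

The algorithm is a variant of that of Karmarkar et al. [8], applied to the normal form. We include a proof because their stated bound hides powers of the logarithm of the dimension, which here are powers of $M$. We make no claim about its running time.

**3. Hidden pointers.** Fix $k,r,\ell$. A *letter* is an element of $\Sigma=\{-1,1\}^\ell$. Let $\Pi$ be the set of words of $0,1,\dots,k-1$ letters. The sequences of at most $r$ words form a tree whose root is the empty sequence. We call these sequences *nodes*, and we call the nodes in $\Pi^r$ *addresses*.

A table $f:\Pi^r\to\Sigma$ extends to all nodes, from the addresses upward. At a node $w$ that is not an address, let $p_0(w)$ be the empty word. Obtain $p_{s+1}(w)$ by appending the letter $f(w,p_s(w))$ to $p_s(w)$, for $s=0,\dots,k-2$. Then set

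$$f(w):=f(w,p_{k-1}(w)).$$

The $k$ nodes $(w,p_s(w))$ are the *true children* of $w$. A node is *true* if it is reached from the root through true children. Let $\operatorname{last}(w)$ be the address reached from $w$ by always taking the last true child, so that $f(w)=f(\operatorname{last}(w))$. We write $f_i(w)$ for the $i$-th coordinate of $f(w)$.

The *sources* of an address $z=(p^1,\dots,p^r)$ are the nodes $u=(p^1,\dots,p^{j-1},p)$, where $1\le j\le r$ and $p$ is a proper prefix of $p^j$. Let $z[u]$ be the letter that follows $p$ in $p^j$. We use three facts.

- (F1) The subtrees rooted at the sources of $z$ are disjoint and do not contain $z$.
- (F2) The address $z$ is true exactly when $f(u)=z[u]$ for all its sources $u$.
- (F3) Whether $\operatorname{last}(w)=z$ does not depend on the entry $f(z)$.

The first two follow from the definitions. For the third, note that $\operatorname{last}(w)=z$ exactly when $z$ extends $w$ by words of length $k-1$ and $f(u)=z[u]$ for all sources of $z$ below $w$. Now apply (F1).

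DEFINITION 3.1. An *encoding* with parameters $n$, $\Gamma\ge1$, and $\eta\in(0,1]$ is a random $n\times n$ matrix

$$B=D+\eta W,\qquad D=\bigoplus_{z\in\Pi^r}D_z(\theta_z),\qquad D_z(\theta)=\sum_i\theta_iK_{z,i},$$

with the following properties:

(i) The $K_{z,i}$ are fixed square matrices of spectral norm at most one. There are at most $n^2$ of them in total.

(ii) The pairs $(f(z),\theta_z)$ are independent, $f(z)$ is uniform on $\Sigma$, and $\|\theta_z\|_1\le\Gamma$.

(iii) The entries of $W$ are standard Gaussians, independent of each other and of these pairs.

The encoding is *$d$-hiding* if, for each $z$, the results of any $d-1$ fixed products with $D_z(\theta_z)$ and its transpose are jointly independent of $f(z)$. Every encoding is $1$-hiding.

Put $\Lambda=\ln(200n^2)$.

PROPOSITION 3.2. *Suppose an algorithm makes at most $T\ge1$ products with a $d$-hiding encoding. These consist of $R$ batches, together with at most $d-1$ single adaptive products before each batch and after the last. If the algorithm outputs $f_1(\mathrm{root})$ with probability at least $0.6$, then for all $\beta\in(0,1)$,*

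$$R\ge\beta^h(1-\beta)^rk^r,\qquad\text{where}\quad h=\left\lfloor\frac2\ell\log_2\frac{10^6\,T\,\Gamma^2\Lambda}{\eta^2}\right\rfloor.\tag{3}$$

The proof rests on a combinatorial lemma. Fix $f$ and a map $\tau:\Pi^r\to\{1,\dots,R,\infty\}$, thought of as the time at which each address is read. Extend it to nodes by $\tau(w)=\tau(\operatorname{last}(w))$. Call a source $u$ of $z$ *guessed* if $\tau(u)\ge\tau(z)$, and let $g(z)$ be the number of guessed sources of $z$.

LEMMA 3.3. *Suppose $\tau(\mathrm{root})<\infty$ and $g(z)\le h$ for every true address $z$ with $\tau(z)<\infty$. Then $R\ge\beta^h(1-\beta)^rk^r$ for all $\beta\in(0,1)$.*

PROOF. Let $g_w(z)$ count the guessed sources of $z$ that lie strictly below $w$. Let $w$ be a true node of height $j$ with $\tau(w)<\infty$. We construct a probability distribution $\nu_w$, supported on true addresses $z$ in the subtree of $w$ with $\tau(z)\le\tau(w)$, such that

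$$\sum_{z:\ \tau(z)=\rho}\nu_w(z)\,\beta^{g_w(z)}\le(k(1-\beta))^{-j}\qquad\text{for every }\rho.\tag{4}$$

For $j=0$, take the point mass. Otherwise let $w_0,\dots,w_{k-1}$ be the true children of $w$, so $\tau(w_{k-1})=\tau(w)$. Put $\pi(s)=s$ if $\tau(w_s)\le\tau(w)$, and $\pi(s)=k-1$ otherwise. Define

$$\nu_w=\frac1k\sum_{s=0}^{k-1}\nu_{w_{\pi(s)}}.$$

This distribution has the required support. Fix $\rho\le\tau(w)$, let $S=\{s:\tau(w_s)\ge\rho\}$, and let $a(s)$ be the number of elements of $S$ smaller than $s$. An index $s\notin S$ has $\pi(s)=s$ and contributes nothing to (4).

If $z$ lies in the subtree of $w_s$, its sources among the children of $w$ are $w_0,\dots,w_{s-1}$. When $\tau(z)=\rho$, this gives $g_w(z)=a(s)+g_{w_s}(z)$. Since $a(\pi(s))\ge a(s)$, induction bounds the left side of (4) by

$$(k(1-\beta))^{-(j-1)}\cdot\frac1k\sum_{s\in S}\beta^{a(s)}\le(k(1-\beta))^{-j}.$$

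This proves (4). Summing (4) over $\rho=1,\dots,R$ at the root yields $\beta^h\le R\,(k(1-\beta))^{-r}$. $\square$

PROOF OF PROPOSITION 3.2. By fixing its random seed, we may assume the algorithm is deterministic.

*Step 1: Reduction to fresh noise.* We use a standard Gaussian conditioning argument (Simchowitz et al. [12]; Wu and Fang [15]). Let $U$ and $V$ be the spans of the vectors already multiplied by $B^{\mathrm T}$ and $B$, and let $P_U$ denote orthogonal projection onto $U$. By linearity, the next vector $v$ multiplied by $B$ may be taken orthogonal to $V$, with norm one or zero. The component $P_UBv$ is already known.

Given $D$ and the past, $P_{U^\perp}WP_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. Indeed, each product reveals one row or column of this map in suitable orthonormal bases and leaves the rest independent. Hence $P_{U^\perp}Bv$ has the law of $P_{U^\perp}(Dv+\eta\xi)$ for a fresh standard Gaussian vector $\xi$. Products with $B^{\mathrm T}$ are symmetric.

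The algorithm can therefore be simulated from answers

$$y_t=D^{(t)}v_t+\eta\xi_t,\qquad\|v_t\|_2\le1,$$

where the $\xi_t$ are independent standard Gaussian vectors. The superscript $(t)$ means that a matrix is transposed if the $t$-th product uses the transpose. Orthogonalization involves only the chosen vectors, so batches remain batches.

*Step 2: The posterior.* Use a subscript $z$ for blocks of vectors. Up to a factor depending only on the answers, the likelihood of the first $t$ answers is $\prod_zL_{t,z}(\theta_z)$, where

$$\ln L_{t,z}(\theta)=\eta^{-2}\sum_{s\le t}\Big(\langle D_z^{(s)}(\theta)v_{s,z},y_{s,z}\rangle-\tfrac12\|D_z^{(s)}(\theta)v_{s,z}\|_2^2\Big).$$

In particular, the entries $f(z)$ remain independent given the answers. Define

$$e_{t,z}=\sum_{s\le t}\|v_{s,z}\|_2^2,\qquad X_{t,z,i}=\sum_{s\le t}\langle K_{z,i}^{(s)}v_{s,z},\xi_{s,z}\rangle,\qquad\delta=\frac{\eta^2}{10^4\Gamma^2\Lambda}.$$

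For every real $a$, the process $\exp(aX_{t,z,i}-a^2e_{t,z}/2)$ is a nonnegative supermartingale. Apply the maximal inequality with $a=\pm\sqrt{2\Lambda/\delta}$ and take a union bound. With probability at least $1-2n^2e^{-\Lambda}=0.99$, we have $|X_{t,z,i}|\le\sqrt{2\delta\Lambda}$ whenever $e_{t,z}\le\delta$. On this event, if $e_{t,z}\le\delta$ and $\|\theta\|_1\le\Gamma$, then

$$|\ln L_{t,z}(\theta)|\le\frac{3\Gamma^2\delta}{2\eta^2}+\frac{\Gamma\sqrt{2\delta\Lambda}}{\eta}\le0.05.\tag{5}$$

For $\rho\le R$, *phase $\rho$* consists of the $\rho$-th batch and the single products just before it. Phase $R+1$ consists of the final single products. Let $\tau(z)$ be the first $\rho\le R$ such that $e_{t,z}>\delta$ at the end of phase $\rho$, or $\infty$ if there is none. At most $T/\delta$ addresses have $\tau(z)<\infty$.

Let $\mathcal F_\rho$ record the answers before the $\rho$-th batch, and let $\mathcal F_{R+1}$ record all answers. Because a batch is chosen in advance, $\mathcal F_\rho$ determines the events $\{\tau(z)=\rho'\}$ for all $\rho'\le\rho$.

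Let $\mathcal E_\rho$ be the event that, at the start of phase $\rho$, $|\ln L_{t,z}(\theta)|\le0.05$ for all $z$ with $\tau(z)\ge\rho$ and all $\|\theta\|_1\le\Gamma$. This event is determined by $\mathcal F_\rho$. By (5), $\mathcal E=\bigcap_\rho\mathcal E_\rho$ has probability at least $0.99$.

On $\mathcal E_\rho$, every address with $\tau(z)\ge\rho$ satisfies

$$\Pr(f(z)=\alpha\mid\mathcal F_\rho)\le e^{0.1}2^{-\ell}\le2^{-\ell/2}\qquad(\alpha\in\Sigma).\tag{6}$$

To see this, fix the observed vectors and answers, and split the likelihood of $\theta_z$ into two factors. The factor from earlier phases lies in $[e^{-0.05},e^{0.05}]$. The other is a function of at most $d-1$ products with $D_z(\theta_z)$. By the hiding property, its prior mean given $f(z)=\alpha$ does not depend on $\alpha$. Bayes' rule gives (6).

*Step 3: Few sources are guessed.* Fix $\rho\le R$, condition on $\mathcal F_\rho$, and assume $\mathcal E_\rho$. The set $S=\{z':\tau(z')\ge\rho\}$ is now fixed. Let $z$ be an address with $\tau(z)=\rho$. For each source $u$ of $z$, put

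$$I_u=\mathbf 1[f(u)=z[u]]\cdot2^{(\ell/2)\mathbf 1[\operatorname{last}(u)\in S]}.$$

By (F3) and (6), the conditional mean of $I_u$ is at most

$$\sum_{z'\notin S}\Pr(\operatorname{last}(u)=z')+\sum_{z'\in S}\Pr(\operatorname{last}(u)=z')\,2^{\ell/2}\Pr(f(z')=z[u])\le1,$$

where all probabilities are conditional. By (F1), the $I_u$ are conditionally independent. By (F2), their product is $\mathbf 1[z\text{ true}]\,2^{\ell g(z)/2}$. Summing over $z$ and $\rho$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{z\text{ true},\ \tau(z)<\infty}2^{\ell g(z)/2}\Big]\le T/\delta.$$

By Markov's inequality, with probability at least $0.98$, the event $\mathcal E$ holds and the sum is at most $100T/\delta$. In that case $g(z)\le h$ for every true address with $\tau(z)<\infty$.

*Step 4: Conclusion.* Suppose (3) fails for some $\beta$. By Step 3 and Lemma 3.3, with probability at least $0.98$ both $\mathcal E_{R+1}$ holds and $\tau(\mathrm{root})=\infty$. Condition on $\mathcal F_{R+1}$, which fixes the output $o$, and assume $\mathcal E_{R+1}$. By (F3) and (6), the probability that $\tau(\mathrm{root})=\infty$ and $o$ is correct equals

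$$\sum_{z:\ \tau(z)=\infty}\Pr(\operatorname{last}(\mathrm{root})=z)\Pr(f_1(z)=o)\le e^{0.1}/2<0.56.$$

The algorithm thus succeeds with probability less than $0.58$, a contradiction. $\square$

**4. Uniform treeplexes.** We first describe a dispute about $f$. A referee maintains a node $w$ and an *assertion* of the form "$f_i(w)=\sigma$". Initially $w$ is the root and $(i,\sigma)=(1,1)$.

In each of $r$ rounds, the minimizer and the maximizer privately choose words $a$ and $b$ of $k-1$ letters. Each has $q=2^{(k-1)\ell}$ choices. View $a$ and $b$ as strings of signs, let $u$ be their longest common prefix, and put $s=\lfloor|u|/\ell\rfloor$. The referee then acts as follows:

(i) It replaces $w$ by $(w,p)$, where $p$ consists of the first $s$ letters of $u$.

(ii) If $a\ne b$, it sets $i=|u|+1-s\ell$ and lets $\sigma$ be the sign that follows $u$ in $b$. If $a=b$, it keeps $(i,\sigma)$.

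(iii) It sends both players the *signal* $s\in\{0,\dots,k-1\}$.

Each player can compute $w$ from its own moves and signals. A player is *truthful* if it always chooses $p_{k-1}(w)$.

LEMMA 4.1. *If $f_1(\mathrm{root})=1$ and the maximizer is truthful, then the final assertion is correct. If $f_1(\mathrm{root})=-1$ and the minimizer is truthful, then it is incorrect.*

PROOF. Each round preserves the status of the assertion. If $a=b$, the new node is the last true child, which has the same value under $f$. If $a\ne b$, the new node is $(w,p_s(w))$, and its value is letter $s+1$ of the truthful word. The $i$-th coordinate of letter $s+1$ is $\sigma$ in $b$ and $-\sigma$ in $a$. $\square$

The *record* of a round is $(u,\sigma)$ if $a\ne b$, and $u$ if $a=b$. The minimizer's word *fits* $(u,\sigma)$ if it begins with $u,-\sigma$. The maximizer's word fits it if it begins with $u,\sigma$. A word fits a full-length record if it equals that record. Each pair $(a,b)$ fits exactly one common record, namely its own. There are fewer than $3q$ records, and each word fits at most $k\ell$ of them.

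A *cell* is a sequence $\omega$ of $r$ records. It determines a final address $z(\omega)$ and a final pair $(i,\sigma)$. Put $\chi(\omega)=\sigma f_i(z(\omega))$, which is $1$ exactly when the final assertion is correct.

PROOF OF THEOREM 2.1. Let $\lambda=0.01$. Chance first selects, unseen by the players, the *regular mode* with probability $1-\lambda$ or the *decoy mode* with probability $\lambda$.

In the regular mode, the players receive independent uniform initial signals, which play no role. They then conduct the dispute, except that the last signal is not sent. The payoff is $\chi(\omega)$ for the resulting cell $\omega$. In the decoy mode, they have the same moves, but all $2r$ signals are independent and uniform. A player observes only its own signals and moves. Hence both strategy sets equal $\mathcal Q(q,k,r)$, and $N\le2(kq)^{2r}$.

A player's complete sequence of signals and moves is *compatible* with a cell if its words fit the records and its noninitial signals agree with them. Let $E_{\mathscr X}$ and $E_{\mathscr Y}$ be the incidence matrices of this relation. Their rows are indexed by the $n\le(3q)^r$ cells, and their columns for incomplete sequences are zero. Each column has at most $(k\ell)^r$ ones. Two complete sequences, one for each player, share at most one compatible cell. They share one exactly when they form a play of the regular mode.

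Let $D=\operatorname{diag}(\chi(\omega))$, with $f$ uniformly random, and let $W$ be an independent $n\times n$ standard Gaussian matrix. Each pair of complete sequences determines one decoy leaf. Its payoff is the corresponding entry of

$$(k\ell)^{-2r}(2\Lambda)^{-1/2}E_{\mathscr Y}^{\mathrm T}WE_{\mathscr X}.$$

With probability at least $0.99$, all entries of $W$ have absolute value at most $\sqrt{2\Lambda}$, so all payoffs are admissible. Adding the contributions of the two modes gives

$$A=\frac{1-\lambda}{k^2}\,E_{\mathscr Y}^{\mathrm T}(D+\eta W)E_{\mathscr X},\qquad\eta=\frac{\lambda k^2}{(1-\lambda)(k^2\ell)^{2r}\sqrt{2\Lambda}}.\tag{7}$$

Group the cells by address. The block of $D$ at $z$ is $\sum_{i\le\ell}f_i(z)K_{z,i}$ for fixed diagonal matrices $K_{z,i}$ with entries in $\{0,\pm1\}$. Since $\ell\le n$, the matrix $B=D+\eta W$ is an encoding with $\Gamma=\ell$. By (7), one product with $B$ simulates one product with $A$.

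When the payoffs are admissible, Lemma 4.1 shows that the value of the game has sign $f_1(\mathrm{root})$ and absolute value at least $1-2\lambda=0.98$. For a $0.9$-equilibrium, $\langle y,Ax\rangle$ is within $0.9$ of the value. One further batch, consisting of the product $Ax$, therefore gives $f_1(\mathrm{root})$ with probability at least $0.99\cdot2/3>0.6$.

Apply Proposition 3.2 with $d=1$ and $T=k^{10r}+1$. Since $\Lambda=O(kr\ell)$, we obtain

$$R+1\ge\beta^h(1-\beta)^rk^r,\qquad h\le Cr\ln(k\ell)/\ell.$$

Under the hypothesis of (i), with a large enough constant, the integer $h$ is zero. Let $\beta\to0$.

For (ii), take $\beta=\gamma/(2k)$. For all sufficiently large $\ell$, independently of $r$, we have $\beta^{h/r}\ge1-\beta$. Then $R+1\ge((1-\beta)^2k)^r\ge(k-\gamma)^r$. $\square$

**5. Dependence on the accuracy.** We deduce Theorem 2.2 from the following bound.

PROPOSITION 5.1. *Let $k\ge2$, $r\ge1$, and $0<\epsilon\le c/\sqrt{kr}$. There is a game form with $M\le Crk^r\ln k$ and $N\le2^{Ckr}\epsilon^{-2}$ on which the number of products needed to find an $\epsilon$-equilibrium is at least*

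$$\frac{c\,\epsilon^{-2/3}}{(kr+\ln(1/\epsilon))^{1/3}}\left(\frac{ck}{\ln k+r^{-1}\ln(1/\epsilon)}\right)^r.\tag{8}$$

We replace each payoff $\chi(\omega)$ by matrix games whose values tend to have that sign. The scale $d^{-3/2}$ below is the one that Wu and Fang [15], building on Braverman et al. [1], obtain from nearly singular Gaussian matrices. Many of our games encode the same table entry, so small leaks of information could accumulate. We avoid this by storing the sign in a determinant, where it is hidden exactly.

LEMMA 5.2. *Let $d\ge4$ be a power of two, let $\Lambda\ge5$, and put $\zeta=1/(48d^{3/2}\sqrt\Lambda)$. For $\chi=\pm1$ there is a random $2d\times2d$ matrix $G_\chi$ with the following properties.*

(i) *The joint law of any $d-1$ fixed products with $G_\chi$ and $G_\chi^{\mathrm T}$ does not depend on $\chi$.*

(ii) *The value of the matrix game $G_\chi$ lies in $[-\zeta,\zeta]$, and equals $\chi\zeta$ with probability at least $3/4$.*

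(iii) *Its entries have absolute value at most $\sqrt d$. They all lie in $[-1,1]$ except with probability at most $2d^2e^{-\Lambda}$.*

PROOF. Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix conditioned on $\det O=\chi$. Let $F$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Put

$$Z=F(I-O),\qquad t=\frac1{4\sqrt d},\qquad b=\frac{t^2}{\sqrt d}.$$

Consider the game with payoff $y^{\mathrm T}Zx$ in which the maximizer picks $y=\pm e_i$ and the minimizer picks $x=te_1\pm\sqrt d\,e_j$ with $j\ge2$. Its value is

$$\phi=\min\Big\{\|Zx\|_\infty:\ x_1=t,\ \sum_{j\ge2}|x_j|\le\sqrt d\Big\}.$$

Give the minimizer two more actions with constant payoff $2b$. Then subtract $b$ from all entries and divide by $3\sqrt\Lambda$. The result is $G_\chi$. Its value is $(\min\{\phi,2b\}-b)/(3\sqrt\Lambda)\in[-\zeta,\zeta]$.

(i) Each product with $G_\chi$ or its transpose is a fixed function of one product with $O$ or $O^{\mathrm T}$. So consider $d-1$ results of the forms $Ov_j$ and $O^{\mathrm T}u_i$. Let $O$ be Haar distributed on the full orthogonal group, and condition on the vectors $O^{\mathrm T}u_i$. The conditional law is uniform on a coset of their stabilizer.

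Choose a unit vector orthogonal to these vectors and to all the $v_j$, and let $P$ be the reflection along it. The map $O\mapsto OP$ preserves the conditional law and all $d-1$ results, and it reverses the determinant. This proves (i).

(ii) Suppose $\chi=-1$. Since $d$ is even, $\det(I-O)=\det O\cdot\det(O^{\mathrm T}-I)=-\det(I-O)$. Thus $O$ has a fixed unit vector $v$. If $v$ is chosen uniformly among such vectors, conjugation invariance makes it uniform on the sphere. The density of $v_1$ is at most $\sqrt d/2$, so $|v_1|\ge t$ with probability at least $3/4$. In that case $x=tv/v_1$ is feasible and $\phi=0$.

Suppose $\chi=1$, and let $P=I-2e_1e_1^{\mathrm T}$. Then $PO$ is Haar distributed with determinant $-1$. With probability at least $3/4$, it has a fixed unit vector $v$ with $|v_1|\ge t$. Since $Ov=Pv$, the unit vector $y=FOv$ satisfies, for every feasible $x$,

$$y^{\mathrm T}Zx=(Ov-v)^{\mathrm T}x=-2v_1t.$$

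As $\|y\|_1\le\sqrt d$, we get $\phi\ge2t^2/\sqrt d=2b$.

(iii) The entries of $G_\chi$ are bounded by $((t+\sqrt d)\max_{i,j}|Z_{ij}|+b)/(3\sqrt\Lambda)$. The first claim follows from $|Z_{ij}|\le2$. Each entry of $FO$ is a coordinate of a uniform unit vector, so it exceeds $\sqrt{2\Lambda/d}$ in absolute value with probability at most $2e^{-\Lambda}$. If no entry does, then $|Z_{ij}|\le(1+\sqrt{2\Lambda})/\sqrt d$, which gives the second claim. $\square$

PROOF OF PROPOSITION 5.1. Take $\ell=1$ and $m=\lceil32\ln(100k^r)\rceil$. Let $d$ be the largest power of two not exceeding

$$c_1\epsilon^{-2/3}(kr+\ln(1/\epsilon))^{-1/3}.$$

Let $n$ be $2dm$ times the number of cells, so that $\Lambda=\ln(200n^2)\le C(kr+\ln d)$. A small absolute constant $c_1$ ensures $\zeta>8\epsilon$. A small constant in the hypothesis on $\epsilon$ then ensures $d\ge4$. Set the probability of the decoy mode to $\lambda=\zeta/10$.

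In the regular mode, the players conduct the dispute, with no initial signal and with all $r$ signals sent. Chance then shows both players a uniform index $j\in\{1,\dots,m\}$. Finally they play a $2d\times2d$ matrix game $G_{\omega,j}$, where $\omega$ is the cell. The table $f$ is uniform, and given $f$, the matrices $G_{\omega,j}$ are independent copies of $G_{\chi(\omega)}$. In the decoy mode, the two players' signals and indices are all independent and uniform. We have $M\le2mk^r$ and $N\le2(2dm\,k^r2^{(k-1)r})^2$, as required.

Because $\ell=1$, a player's words and signals determine a unique cell. Each complete sequence thus determines one of $n$ triples (cell, index, final action). Let $E_{\mathscr X},E_{\mathscr Y}$ be the incidence matrices of these maps. At each decoy leaf, pay the entry of $W/\sqrt{2\Lambda}$ indexed by the two players' triples. Then

$$A=\frac{1-\lambda}{m}E_{\mathscr Y}^{\mathrm T}(D+\eta W)E_{\mathscr X},\qquad D=\bigoplus_{\omega,j}G_{\omega,j},\qquad\eta=\frac{\lambda}{(1-\lambda)mk^{2r}\sqrt{2\Lambda}}.$$

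Each address has at most $2^r$ cells. Taking the $K_{z,i}$ to be matrix units shows that $D+\eta W$ is an encoding with $\Gamma=2^rm(2d)^2\sqrt d$. It is $d$-hiding by Lemma 5.2(i) and the conditional independence of the copies. By Lemma 5.2(iii) and the Gaussian tail bound, all payoffs are admissible with probability at least $0.98$.

Let $\chi=f_1(\mathrm{root})$. Let the player favored by $\chi$ be truthful and then play optimally in the matrix game indicated by its observations. Given $f$, this player can reach at most $k^r$ cells, one for each signal sequence. By Lemma 4.1, all of them have $\chi(\omega)=\chi$.

For each such cell, the variables $\chi\cdot\operatorname{value}(G_{\omega,j})$ lie in $[-\zeta,\zeta]$ and have mean at least $\zeta/2$. By Hoeffding's inequality, their average over $j$ is below $\zeta/4$ with probability at most $e^{-m/32}\le0.01k^{-r}$. Hence, with probability at least $0.97$, the game is admissible and

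$$\chi\cdot\operatorname{value}\ge(1-\lambda)\zeta/4-\lambda\ge\zeta/8>\epsilon.$$

An algorithm that finds an $\epsilon$-equilibrium with $T-1$ products therefore determines $\chi$ with $T$ products and probability greater than $0.6$. We may assume $T\le dk^r$, since otherwise (8) holds. Regard every $d$-th product as a batch. In Proposition 3.2 we then have $R=\lfloor T/d\rfloor$ and $h\le\bar h:=C(r\ln k+\ln d)$. The choice $\beta=\bar h/(\bar h+r)$ satisfies $\beta^{\bar h}\ge e^{-r}$, so

$$\lfloor T/d\rfloor\ge\left(\frac{k}{e(1+\bar h/r)}\right)^r.$$

In particular $T\ge d$, so $T-1\ge T/2$. The bound (8) follows from the choice of $d$. $\square$

PROOF OF THEOREM 2.2. Put $a=3/\gamma$ and let $M_0$ be large in terms of $\gamma$.

If $\epsilon<M_0^{-a}$, apply Proposition 5.1 with $k=2$ and $r=1$. It gives

$$c\,\epsilon^{-2/3}\ln^{-4/3}(1/\epsilon)\ge\epsilon^{-2/3+\gamma/3}\ge(M_0\epsilon^{-2/3})^{1-\gamma}.$$

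If $M_0^{-a}\le\epsilon\le1/\ln M_0$, fix $k$, depending only on $\gamma$, such that $ck/((1+2a)\ln k)\ge k^{1-\gamma/2}$. Take the largest $r$ with $Crk^r\ln k\le M_0$. Then $k^r=M_0^{1-o(1)}$, $\ln(1/\epsilon)\le2ar\ln k$, and $\epsilon\le c/\sqrt{kr}$. Thus (8) is at least $M_0^{1-\gamma/2-o(1)}\epsilon^{-2/3}$, which suffices.

If $\epsilon>1/\ln M_0$, apply Theorem 2.1(ii) with $k=2$, $r=\lfloor\log_2M_0\rfloor-1$, and a sufficiently large constant $\ell$. It gives $2^{(1-\gamma/2)r}-1$, which suffices because $\epsilon^{-2/3}=M_0^{o(1)}$.

In all three cases, $M\le M_0$ and $N\le(M_0/\epsilon)^{C_\gamma}$. $\square$

**6. A matching algorithm.** From Karmarkar et al. [8] we take the plan of learning a model of the matrix from rejected steps, limiting the length of each step, and controlling movement on several time scales. We obtain the last property by nested averaging.

**6.1. Description.** A pure strategy reaches at most $M$ information sets, so each treeplex has at most $q^M$ vertices. Index a matrix $S$ by pairs of vertices $(u,v)\in\mathscr X\times\mathscr Y$, and set

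$$S_{(u,v),(u',v')}=\tfrac12\big(\langle v,Au'\rangle-\langle v',Au\rangle\big).$$

This matrix is skew-symmetric, has entries in $[-1,1]$, and has at most $e^H$ rows. A product with $S$ costs two products with $A$. If a distribution $p$ on pairs has mean $(x,y)$, then the gap in (2) equals $2\max_i(Sp)_i$.

For a nonnegative vector $s$, define

$$\Phi(s)=\ln\sum_ie^{(Ss)_i},\qquad p(s)_i=e^{(Ss)_i-\Phi(s)}.$$

Then $\Phi(0)\le H$. Also $\Phi(s)\ge\max_i(Ss)_i\ge0$, because $\langle s,Ss\rangle=0$. Set

$$\alpha=\epsilon^{-1/3},\qquad\kappa_0=\frac1{256\alpha^2},\qquad J=\Big\lceil\log_2\frac{8H}{\kappa_0}\Big\rceil,\qquad\lambda=\frac1{2(J+1)}.$$

The algorithm maintains a skew-symmetric model $\hat S$ and weights $\mu_{ij}$, all initially zero. Write $\|X\|_\mu^2=\sum\mu_{ij}X_{ij}^2$.

For a positive distribution $p$ and $\theta\ge0$, let $w_\theta$ be the distribution satisfying

$$w_i\propto p_i\exp\big(\theta\,(Sp+\hat S(w-p))_i\big).\tag{9}$$

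A solution exists by Brouwer's theorem. Two solutions satisfy $\langle\ln w-\ln w',w-w'\rangle=0$ by skew-symmetry, so they coincide. Uniqueness and compactness make $w_\theta$ continuous in $\theta$.

**Algorithm 1** (`step`$(s)$)

(i) Put $p=p(s)$ and compute $Sp$.

(ii) Take the largest $\theta\in[0,\alpha]$ for which $w=w_\theta$ satisfies $\kappa:=\mathrm{KL}(w\|p)\le\kappa_0$.

(iii) Compute $Sw$ and $\xi=(S-\hat S)(w-p)$. If $\alpha^2\sum_iw_i\xi_i^2\le\kappa/2$, return $s+\theta w$.

(iv) Otherwise *reject*. Put $\bar w=(w+p)/2$ and replace each $\mu_{ij}$ by $\max\{\mu_{ij},\bar w_i\bar w_j\}$.

(v) Project $\hat S$, in the norm $\|\cdot\|_\mu$, onto the skew-symmetric matrices with entries in $[-1,1]$ that agree with $S$ on $w-p$. Go to (ii).

**Algorithm 2** (`run`$(j,s)$)

(i) If $j=0$, let $s'=$ `step`$(s)$. Otherwise let $s'=$ `run`$(j-1,$ `run`$(j-1,s))$.

(ii) Return $\lambda s+(1-\lambda)s'$.

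The output is the mean of the distribution $s^*/\|s^*\|_1$, where $s^*=$ `run`$(J,0)$.

**6.2. Analysis.** Let $\psi(p)$ be the matrix with entries $\sqrt{p_ip_j}$. We use Pinsker's inequality and

$$\|\psi(p)-\psi(p')\|_F^2\le2\|\sqrt p-\sqrt{p'}\|_2^2\le2\,\mathrm{KL}(p\|p').\tag{10}$$

The first inequality is $2(1-t^2)\le4(1-t)$ with $t=\langle\sqrt p,\sqrt{p'}\rangle$. The second is the standard bound on Hellinger distance.

PROOF OF THEOREM 2.3. *Rejections.* At any point of the run, let $K$ be the number of rejections so far. Let $\Psi=\sum_{i,j}\max p_ip_j$, where the maximum is over the calls to `step` begun so far. At a rejection, $\mathrm{KL}(\bar w\|p)\le\kappa_0/2$ and

$$\bar w_i\bar w_j\le2p_ip_j+2(\psi(\bar w)-\psi(p))_{ij}^2.$$

By (10), therefore, $\sum\mu_{ij}\le2\Psi+2\kappa_0K$.

The change $X$ made to $\hat S$ at a rejection satisfies $X(w-p)=\xi$. Also,

$$\sum_j(w_j-p_j)^2/\bar w_j\le4\|\sqrt w-\sqrt p\|_2^2\le4\kappa.$$

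The Cauchy-Schwarz inequality and $w\le2\bar w$ give

$$\frac{\kappa}{2\alpha^2}<\sum_iw_i\xi_i^2\le8\kappa\|X\|_\mu^2.$$

The projection is onto a convex set containing $S$, so it lowers $\|S-\hat S\|_\mu^2$ by at least $\|X\|_\mu^2\ge1/(16\alpha^2)$. This potential starts at zero, and changes of $\mu$ raise it by at most $4\sum\mu_{ij}$ in total. Hence $K/(16\alpha^2)\le8\Psi+8\kappa_0K$, that is,

$$K\le256\alpha^2\Psi.\tag{11}$$

There are $2^J$ calls to `step`, so $\Psi\le2^J$ and the algorithm terminates.

*Accepted steps.* We have $\|\xi\|_\infty\le2\|w-p\|_1\le2\sqrt{2\kappa_0}\le1/\alpha$. From (9) and $\langle w,Sw\rangle=0$,

$$\Phi(s+\theta w)-\Phi(s)=-\kappa-\theta\langle w,\xi\rangle+\ln\sum_iw_ie^{\theta\xi_i}\le-\kappa+\theta^2\sum_iw_i\xi_i^2\le-\frac\kappa2.$$

Now consider a call to `run`, with output $s''=\lambda s+(1-\lambda)s'$. Direct substitution gives

$$\lambda\Phi(s)+(1-\lambda)\Phi(s')-\Phi(s'')=\lambda\,\mathrm{KL}(p(s'')\|p(s))+(1-\lambda)\,\mathrm{KL}(p(s'')\|p(s')).$$

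Thus

$$\Phi(s)-\Phi(s'')\ge(1-\lambda)(\Phi(s)-\Phi(s'))+\lambda\,\mathrm{KL}(p(s'')\|p(s)).$$

Unroll this recursion and use $(1-\lambda)^{J+1}\ge1/2$. We obtain $\Phi(s^*)\le H$ and

$$\sum_{\text{accepted steps}}\kappa\le4H,\qquad\sum_{\text{calls to run}}\mathrm{KL}(p(s'')\|p(s))\le4(J+1)H.\tag{12}$$

*Accuracy.* An accepted step with $\theta<\alpha$ has $\kappa=\kappa_0$. By (12), at least half of the $2^J$ accepted steps have $\theta=\alpha$. Since $s^*=(1-\lambda)^{J+1}\sum\theta w$, we get $\|s^*\|_1\ge2\alpha H/\kappa_0$. The gap of the output is at most $2\Phi(s^*)/\|s^*\|_1\le\kappa_0/\alpha\le\epsilon$.

*Number of products.* The input of each call to `step` is reached from $0$ through at most $J$ consecutive completed calls to `run`. Apply the Cauchy-Schwarz inequality to each entry of $\psi$ along this chain, and bound the sum over the chain by the sum over all calls. By (10) and (12),

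$$\Psi\le(J+1)\Big(1+\sum_{\text{calls to run}}\|\psi(p(s''))-\psi(p(s))\|_F^2\Big)=O(J^2H).$$

By (11), the number of products with $S$ is $2^{J+1}+K=O(\alpha^2J^2H)$. $\square$

**7. Conclusions and future research.** For algorithms that use only matrix-vector products, the exponential dependence on the number of rounds in [7, Theorem 4.3] cannot be removed. With sufficiently many actions, its base is the number of signals. On games of size polynomial in $M/\epsilon$, the worst-case number of products is $M\epsilon^{-2/3}$ up to an arbitrarily small power, where the degree of the polynomial depends on that power. In particular, additive bounds such as $M+(M/\epsilon)^{2/3}$ are impossible, even with a further factor polylogarithmic in $N$.

These are not running-time lower bounds for all algorithms. The games of §4 are easy for a method that reads payoffs individually, since it can ignore the decoy leaves. The exponent in our bound $N^{\Omega(1)}$ is also small, and we have not determined the best one.

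Finally, the decoy mode relies on the players not seeing each other's moves. In poker the betting is public and the payoff matrix has the Kronecker structure exploited in [7, §6.5]. Our construction does not settle how the number of products must grow with the betting tree in that class.
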